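# EM Needs $\epsilon^{-1/2}$ Samples to Escape a One-Cluster Region, and GD Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** With infinitely many samples, the expectation-maximization (EM) algorithm can revive a mixture component of arbitrarily small weight $\epsilon$. We determine how much of this survives with $n$ samples. For balanced mixtures of two Gaussians or two Bernoullis with fixed separation, in any dimension between a fixed power of $\log n$ and $n^{o(1)}$, there is a sharp threshold at $\epsilon=n^{-2}$. From weight $n^{-\gamma}$ with $0<\gamma<2$, EM finds the true parameters. With $\gamma>2$, it stays forever next to the one-cluster fit, even if the small component starts at a true mean. Projected gradient descent (GD), run on the same sample from the same point, finds the true parameters in a bounded number of steps however small $\epsilon$ is. Thus the known advantage of EM over GD near one-cluster regions can reverse on finite samples.

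## 1 INTRODUCTION

The EM algorithm [1] is the standard method for fitting mixture models. Its convergence is usually studied on the population likelihood first and then transferred to samples [2, 3, 4]. For two symmetric Gaussians with known equal weights, a sample size nearly linear in the dimension suffices, even from a random start [5]. When the weights are learned, population EM converges globally for two symmetric Gaussians [6] and for univariate Gaussian mixtures [7].

Learned weights can become tiny. Zhang, Poupart and Trimponias [8] compared EM with GD near *one-cluster regions*, where one of two components has weight zero. They showed that population EM raises a small weight exponentially fast, while GD raises it linearly or not at all. They also showed that a one-cluster region that is stable for EM is stable for GD. Based on experiments with at most six features, they suggested that their analysis extends to finite samples.

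In this paper, we find the limit of that extension. EM needs $\epsilon^{-1/2+o(1)}$ samples to escape from weight $\epsilon$, whereas GD needs no relation between $n$ and $\epsilon$.

The cause is the mechanism that makes EM fast. As observed in [8], the mean of the small component moves outward at every step. When it reaches distance $y$, its weight is about $\epsilon e^{y^2/2}$. It turns back only when this weight matches the mass $e^{-y^2/2}$ of the data that far out, that is, at $y^2=\log(1/\epsilon)$. In a fixed direction, however, a sample ends at $y^2=2\log n$. If the mean gets there first, it attaches to a few observations and never leaves them.

Earlier negative results for population EM and gradient EM [9, 10] use three or more true components. The closest finite-sample result we know is that of Balanov and Bendory [7]. In their three-component example, sampling noise turns a very flat saddle into a local optimum, with probability up to $1/2$, unless $n$ is exponential in the squared separation. Our example has two components and fixed separation, EM fails with probability tending to one, and GD succeeds on the same data.

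Our proofs build on two known ideas. The first is that a high-dimensional observation can hold itself in a cluster through its own contribution to the mean. This was studied for $k$-means in [11] and for EM in [12], and starved clusters already appear in [13]. Here $n$ exceeds every power of the dimension, and the work lies in deciding when EM produces a cluster small enough for this effect. The second is the truncation argument of Chatterjee and Diaconis [14] for importance sampling, which we apply to the E-step.

Section 2 gives the notation and Section 3 summarizes the results. Section 4 proves that EM is trapped. Section 5 proves the recovery guarantees for EM and GD, and Section 6 concludes.

## 2 BACKGROUND AND NOTATIONS

We write $|\cdot|$ for the Euclidean norm, $\sigma$ for the logistic function and $\Phi$ for the standard normal distribution function. A component $f_\mu$ has mean $\mu\in\mathbb R^D$ and belongs to one of two families.

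**Gaussian mixtures.** Here $f_\mu=\mathcal N(\mu,I)$. We set $\theta(\mu)=\mu$ and $\Lambda(\mu)=|\mu|^2/2$.

**Bernoulli mixtures.** Here $f_\mu(x)=\prod_i(1+\mu_ix_i)/2$ on $\{-1,1\}^D$. We set $\theta(\mu)_i=\operatorname{artanh}\mu_i$ and $\Lambda(\mu)=-\frac12\sum_i\log(1-\mu_i^2)$.

In both families, $\lambda_\mu(x):=\log(f_\mu(x)/f_0(x))=\theta(\mu)\cdot x-\Lambda(\mu)$, and

$$\mathbb E_{f_\mu}e^{v\cdot(x-\mu)}\le e^{|v|^2/2},\qquad \lambda_\mu(x)\le\mu\cdot x-|\mu|^2/4. \tag{2.1}$$

For Bernoullis, these follow from Hoeffding's lemma and from $\log(1+s)\le s-s^2/4$ on $(-1,1]$. If $\|\mu\|_\infty\le1/2$, then also

$$\|\theta(\mu)-\mu\|_\infty=O(\|\mu\|_\infty^3),\qquad \Lambda(\mu)=|\mu|^2/2+O(D\|\mu\|_\infty^4). \tag{2.2}$$

For Gaussians, these errors vanish for every $\mu$.

Fix $R>0$, and let $u=D^{-1/2}(1,\dots,1)$ and $\mu^*=Ru$. The observations $x_1,\dots,x_n$ are independent draws from

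$$p^*=\tfrac12f_{\mu^*}+\tfrac12f_{-\mu^*},$$

and $\bar x$ is their mean. We write $\mathbb E$ for expectation under $p^*$, and $\mathbb E_\pm$ for expectation under $f_{\pm\mu^*}$. The fitted model is $\pi f_{\mu_1}+(1-\pi)f_{\mu_2}$, with all parameters free.

Throughout, $n\to\infty$, $L=\log n$, and

$$L^K\le D\le n^{o(1)}, \tag{2.3}$$

where $K$ is a sufficiently large absolute constant. The notation $\tilde O$ hides an absolute power of $L$. By (2.3), such a factor is smaller than the fixed powers of $D$ with which we compare it. The positive constants $c,C$ may depend on the fixed parameters, but not on $n$, $D$ or $\epsilon$. "With high probability" (w.h.p.) means with probability tending to one.

### 2.1 EM algorithm

Define the log-odds, the responsibilities and the normalized responsibilities by

$$z_j=\log\frac{\pi}{1-\pi}+\lambda_{\mu_1}(x_j)-\lambda_{\mu_2}(x_j),\qquad w_j=\sigma(z_j),\qquad p_j=\frac{w_j}{\sum_kw_k}.$$

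The EM update is

$$\pi^+=\frac1n\sum_jw_j,\qquad \mu_1^+=\sum_jp_jx_j,\qquad \pi^+\mu_1^++(1-\pi^+)\mu_2^+=\bar x. \tag{2.4}$$

Population EM replaces sample averages by $\mathbb E$.

### 2.2 Gradient descent

We use projected GD on the average negative log likelihood, as in [8]. Let $\Sigma_k$ be the covariance of $f_{\mu_k}$, and put $\pi_1^+=\pi^+$ and $\pi_2^+=1-\pi^+$. In terms of (2.4), a step of size $\alpha$ is

$$\pi\leftarrow\pi+\frac\alpha2\Big(\frac{\pi^+}{\pi}-\frac{1-\pi^+}{1-\pi}\Big),\qquad \mu_k\leftarrow\mu_k+\alpha\pi_k^+\Sigma_k^{-1}(\mu_k^+-\mu_k), \tag{2.5}$$

followed by clipping to the feasible set. Coding Bernoulli data by $\{0,1\}$ multiplies the step size of the means by four, which does not affect our arguments.

### 2.3 Initialization near a one-cluster region

Fix $B\ge1$. A deterministic vector $b_0$ is *admissible* if $\|b_0\|_\infty\le B/\sqrt D$ and $b_0\cdot u\ge1/B$. Following [8], we start from

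$$\pi=\epsilon,\qquad\mu_1=b_0,\qquad\mu_2=\bar x. \tag{2.6}$$

For large $B$, the admissible vectors contain an open neighborhood of $\mu^*$. Near $\mu^*$, population escape is given by Theorem 4.1 and Corollary 4.1 of [8].

### 2.4 Trapping and recovery

**Definition 2.1.** A run is *trapped* if every iterate after the initial one has $\pi\le D/n$ and $|\mu_2|\le n^{-1/3}$. An iterate is *$\delta$-accurate* if $|\pi-\frac12|+|\mu_1-\mu^*|+|\mu_2+\mu^*|<\delta$, possibly after exchanging the labels.

A trapped run stays within total variation distance $o(1)$ of the one-cluster fit $f_0$, which is a constant distance from $p^*$. Its weight need not tend to zero, so counting nonzero weights would not detect the failure.

## 3 MAIN CONTRIBUTIONS

The first result locates the point at which the population analysis stops describing EM.

**Result 3.1.** In both families, start EM from (2.6) with $\epsilon=n^{-\gamma}$. W.h.p., it is trapped if $\gamma>2$, and it becomes $\delta$-accurate in $O(\sqrt{\log n})$ steps if $0<\gamma<2$.

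The two halves are Theorems 4.1 and 5.1. In particular, the threshold lies far below the weight $1/n$ of a single observation. The second result, Theorem 5.2, shows that the failure is specific to EM.

**Result 3.2.** From (2.6) with any $\epsilon\to0$, GD with a small constant step size w.h.p. becomes $\delta$-accurate in a number of steps independent of $n$, $D$ and $\epsilon$.

For Bernoulli mixtures, [8] also considers a uniformly random $\mu_1$. Theorem 4.2 shows that a larger initial weight does not rescue this start.

**Result 3.3.** For mixtures of two Bernoullis with uniformly random $\mu_1$ and $\mu_2=\bar x$, EM is w.h.p. trapped for any $\epsilon\in(0,1/2]$.

## 4 TRAPPING NEAR ONE-CLUSTER REGIONS

Standard tail bounds show that w.h.p., for all $j\ne k$,

$$|x_j|^2=D+\tilde O(\sqrt D),\quad x_j\cdot x_k=\tilde O(\sqrt D),\quad |u\cdot x_j|+|b_0\cdot x_j|=O(\sqrt L),\quad|\bar x|\le n^{-2/5}. \tag{4.1}$$

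We work on this event. By (2.4), an EM iterate with $\pi\le D/n$ has $|\mu_2|\le n^{-1/3}$, and hence $\lambda_{\mu_2}(x_j)=o(1)$ for all $j$. To prove trapping, it is therefore enough to bound $\pi$.

We also use Cramér's theorem in Feller's form [15]. If $Y$ has variance one and is a sum of independent centered variables bounded by $h$, then $\mathbb P(Y>s)/(1-\Phi(s))\to1$ whenever $s\ge1$ and $hs^3\to0$.

### 4.1 Small clusters are absorbing

**Lemma 4.1.** Consider an iterate produced by (2.4), with $\mu_1=\sum_jp_jx_j$. Suppose that one of the following holds:

(a) $\pi\le D/n$, and $\lambda_{\mu_1}(x_k)\le-10L$ for all $k$ outside a set $S$ with $|S|\le D^{1/4}$;

(b) $\|p\|_\infty\ge D^{-0.1}$.

Then this iterate and all later ones have $\pi\le D/n$.

*Proof.* By (2.1) and (4.1),

$$\lambda_{\mu_1}(x_k)\le Dp_k-\tfrac14D\|p\|_2^2+\tilde O(\sqrt D). \tag{4.2}$$

Under (b), we have $n\pi\le1/\|p\|_\infty\le D$ because responsibilities are at most one. Then (4.2) gives (a) with $S=\{k:p_k\ge D^{-1/4}\}$.

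It remains to show that (a) persists. Since $\sum_jp_j\lambda_{\mu_1}(x_j)=\mathrm{KL}(f_{\mu_1}\|f_0)\ge0$, some $j$ has $\lambda_{\mu_1}(x_j)\ge0$. Its next responsibility is at least $\pi/3$, while that of each $k\notin S$ is at most $2\pi n^{-10}$. The next normalized vector $p'$ therefore has mass at most $1/n$ outside $S$. This gives $n\pi^+\le2|S|$ and $\|p'\|_2^2\ge D^{-1/4}/2$. Applying (4.2) to $p'$ proves (a) for the next iterate. ∎

### 4.2 EM overshoots the sample

**Theorem 4.1.** Fix $\gamma>2$. In either family, for admissible $b_0$ and $0<\epsilon\le n^{-\gamma}$, EM started from (2.6) is w.h.p. trapped.

We compare $\mu_1$ with the Gaussian population path at zero weight,

$$g_0=b_0,\qquad g_{t+1}=g_t+\tanh(g_t\cdot\mu^*)\,\mu^*.$$

Along this path $|g_t|$ increases, and $g_t\cdot u$ grows by an amount in $[c,R]$ at each step. Put $M=\sqrt{2L}$, and let $T$ be the last time with $|g_T|\le M-\sqrt{1.98\log D}$. Then $T=O(\sqrt L)$ and $|g_{T+1}|\le M$. For $t\le T+1$, we have $\|g_t\|_\infty=\tilde O(D^{-1/2})$ and $g_t\cdot x_j=O(L)$. The inequality $\log\cosh s\le s\tanh s$ gives

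$$e^{|g_t|^2/2}\cosh(g_t\cdot\mu^*)\le e^{|g_{t+1}|^2/2}. \tag{4.3}$$

Define

$$r_t(x)=\frac{e^{g_t\cdot x}}{n\,\mathbb Ee^{g_t\cdot x}},\qquad\kappa_t=\frac{R^2}{\cosh^2(g_t\cdot\mu^*)},$$

and note that $\sum_t\kappa_t=O(1)$. Call $x$ *heavy* if $r_t(x)>D^{-10}$ for some $t\le T$, and *light* otherwise. Let $H$ index the heavy observations. The next two lemmas are proved in Appendix A.

**Lemma 4.2.** For $t\le T$, we have $\mathbb Ee^{g_t\cdot x}=(1+o(1))e^{|g_t|^2/2}\cosh(g_t\cdot\mu^*)$. Moreover, w.h.p.:

(i) $\sum_{t\le T}\sum_{j\in H}r_t(x_j)\le D^{-0.97}$.

(ii) For every $t\le T$, $\sum_{j\notin H}r_t(x_j)=1+o(1)$. Under the probability weights $\rho_j\propto r_t(x_j)$, the light observations have mean $\bar m=g_{t+1}+O(D^{-0.97})$ and covariance $V=I+\kappa_tuu^\top+O(D^{-0.97})$, in Euclidean and operator norm.

(iii) $\max_jr_T(x_j)\ge D^{-0.995}$.

**Lemma 4.3.** Let $\psi_\nu(x)=\min\{1,\,n^{-1}e^{\nu\cdot x-|\nu|^2/2-|\nu\cdot\mu^*|}\}$. W.h.p.,

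$$\sum_k\psi_\nu(x_k)\le11D^{0.05}L$$

for every $\nu$ with $|\nu|\le D$ that lies in the span of $u$, $b_0$ and at most $D^{0.05}$ observations.

*Proof of Theorem 4.1.* Assume the events of both lemmas. A superscript $t$ marks the $t$-th iterate and the responsibilities computed from it. Put $a_j^t=\sum_{s<t}p_j^s$ for $j\in H$, and $a_j^t=0$ otherwise. Define $e_t$ by

$$\mu_1^t=g_t+\sum_ja_j^tx_j+e_t.$$

Let $\tau$ be the first time with $\|a^\tau\|_\infty>L^2/D$, and let

$$J=\Big\{j\in H:\ \sum_{t\le T}r_t(x_j)>\frac1{10D}\Big\}.$$

By (i), $|J|\le10D^{0.03}$.

**Step 1: the path before time $\tau$.** We show by induction that, for $t<\tau$ with $t\le T+1$,

$$a_j^t\le10\sum_{s<t}r_s(x_j)\le\frac1D\ \ (j\in H\setminus J),\qquad|e_t|\le D^{-0.8},\qquad\pi^t\le2^t\epsilon\,e^{|g_t|^2/2}. \tag{4.4}$$

This is clear at $t=0$. Suppose that it holds up to some $t<\tau$ with $t\le T$. Then

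$$\|a^t\|_1\le10(1+L^2)D^{-0.97}\le D^{-0.96}.$$

By (4.3) and $\gamma>2$,

$$N:=n\pi^t\cosh(g_t\cdot\mu^*)\le2^tn\epsilon\,e^{M^2/2}\le n^{2-\gamma+o(1)}\le n^{-c}.$$

By (2.2), the slope $\theta(\mu_1^t)-\theta(\mu_2^t)$ of the log-odds equals $g_t+v$, where

$$v=\sum_ja_j^tx_j+e',\qquad e'=e_t+\tilde O(1/D).$$

From (4.1), $|v|=O(D^{-0.46})$ and $v\cdot x_k=Da_k^t+o(1)$ for every $k$. Also $\Lambda(\mu_1^t)=|g_t|^2/2+o(1)$. Hence

$$e^{z_k}=N'\,r_t(x_k)\,e^{v\cdot x_k}, \tag{4.5}$$

where $N'=(1+o(1))N$ does not depend on $k$.

For $k\notin J$ we have $Da_k^t\le1$, so $w_k=(1+O(N))e^{z_k}$. The light observations thus have total responsibility $(1+o(1))N$, and $p_k^t\le10r_t(x_k)$ on $H\setminus J$. This proves the first part of (4.4) at time $t+1$. With $\eta=\sum_{j\in H}p_j^t\le\|a^{t+1}\|_1$, it also gives

$$n\pi^{t+1}=\frac{(1+o(1))N}{1-\eta},\qquad n\pi^{t+1}\le|J|+O(N)\le D. \tag{4.6}$$

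Let $m'$ be the responsibility-weighted mean of the light observations. For these observations $h_k:=v\cdot x_k=o(1)$, and

$$m'-\bar m=\frac{Vv+\sum_{k\notin H}\rho_k(e^{h_k}-1-h_k)(x_k-\bar m)}{\sum_{k\notin H}\rho_ke^{h_k}}+O(N\sqrt D).$$

The second moment matrix under $\rho$ has norm $O(L)$, so the denominator is $1+\tilde O(|v|)$. By Cauchy–Schwarz, the sum in the numerator has norm $O\big((\sum_k\rho_kh_k^4)^{1/2}\big)$. Since $h_k=e'\cdot x_k+\tilde O(D^{-0.46})$ for light $k$, this is

$$\tilde O\big(\sqrt D\,|e'|^2+D^{-0.92}\big)=\tilde O(D^{-0.92}).$$

Finally, $u\cdot v=u\cdot e_t+\tilde O(D^{-0.96})$. Therefore (ii) gives

$$m'=g_{t+1}+\sum_ja_j^tx_j+(I+\kappa_tuu^\top)e_t+O(D^{-0.9}).$$

Since $\mu_1^{t+1}=(1-\eta)m'+\sum_{j\in H}p_j^tx_j$, we obtain

$$e_{t+1}=(I+\kappa_tuu^\top)e_t-\eta m'+O(D^{-0.9}),\qquad m'=g_{t+1}+O(D^{-0.46}). \tag{4.7}$$

Everything so far also holds when $t+1=\tau$. If $t+1<\tau$, then $\eta\le D^{-0.96}$. Iterating (4.7) then gives $|e_{t+1}|=O(TD^{-0.9})\le D^{-0.8}$, because $\prod_s(1+\kappa_s)=O(1)$. The bound on $\pi^{t+1}$ follows from (4.6) and (4.3). This completes the induction.

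**Step 2: $\tau\le T+1$.** Suppose otherwise, and take the observation $j$ from (iii), which is heavy. At time $T$, (4.5) gives $w_j\ge Nr_T(x_j)/3$, while the total responsibility is $(1+o(1))N$. Thus $a_j^{T+1}\ge D^{-0.995}/4>L^2/D$, a contradiction. In particular, (4.6) gives $\pi^t\le D/n$ for all $t\le\tau$.

**Step 3: capture.** Write $a=a^\tau$ and $\mu_1=\mu_1^\tau$, and let $A=\|a\|_\infty=a_{k_*}$. Then $A>L^2/D$, $k_*\in J$, and $\eta\le\|a\|_1\le20D^{0.03}A$. By (4.7),

$$\mu_1=(1-\eta)g_\tau+\sum_ja_jx_j+O(D^{-0.8}+\eta D^{-0.46}). \tag{4.8}$$

Consequently, for every $k$,

$$\mu_1\cdot x_k=Da_k+O(L)+\tilde O(D^{0.53}A). \tag{4.9}$$

First suppose that $A\ge D^{-0.4}$. Then $\mu_1\cdot x_{k_*}\ge DA/2$, so $|\mu_1|^2\ge DA^2/8\ge D^{0.6}A/8$. For $k\notin J$, (2.1) and (4.9) give $\lambda_{\mu_1}(x_k)\le-10L$. Lemma 4.1(a) applies with $S=J$.

Now suppose that $A<D^{-0.4}$. Then $\|a\|_1=O(D^{-0.37})$, and $n\pi^\tau\le n^{-c}$ by (4.6). In the Bernoulli case $\|\mu_1\|_\infty=O(D^{-0.37})$. By (2.2), the log-odds at time $\tau$ are therefore

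$$z_k=\log\pi^\tau+\mu_1\cdot x_k-|\mu_1|^2/2+o(1)$$

in both families. By Lemma 4.1(b), it suffices to show that $\|p^\tau\|_\infty\ge D^{-0.1}$.

If $z_{k_*}\le0$, then (4.9) gives $w_k/w_{k_*}\le2e^{-L^2/2}$ for all $k\notin J$. Hence $\|p^\tau\|_\infty\ge1/(2|J|)\ge D^{-0.1}$.

If $z_{k_*}>0$, put $\nu=(1-\eta)g_\tau+\sum_{j\in J}a_jx_j$. From (4.1), (4.4) and (4.8),

$$|\nu|=O(D^{0.13}),\quad|\nu\cdot\mu^*|=O(\sqrt L),\quad|\mu_1-\nu|=O(D^{-0.47}),\quad\max_k(\mu_1-\nu)\cdot x_k\le2.$$

Thus $z_k\le\log\pi^\tau+\nu\cdot x_k-|\nu|^2/2+3$. Since $n\pi^\tau\le n^{-c}$, this implies $w_k\le\psi_\nu(x_k)$ for all $k$. Lemma 4.3 and $w_{k_*}>1/2$ now give $p^\tau_{k_*}\ge1/(22D^{0.05}L)\ge D^{-0.1}$. ∎

### 4.3 Uniform random initialization

**Theorem 4.2.** In the Bernoulli family, let $\mu_1$ be uniform on $[-1,1]^D$ and independent of the data. Let $\mu_2=\bar x$ and $\pi=\epsilon\in(0,1/2]$. Then EM is w.h.p. trapped.

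*Proof.* The coordinates of $\theta=\theta(\mu_1)$ are i.i.d. with exponential tails. So w.h.p., $|\theta|\ge c\sqrt D$, $\|\theta\|_\infty=O(\log D)$ and $|\mu_1|^2\ge D/4$. Condition on such a $\mu_1$. By (2.1), w.h.p. every $z_k$ is at most $\tilde O(\sqrt D)-D/16$. Hence $w_k$ is proportional to $e^{\theta\cdot x_k}$, up to a factor $1+o(1)$.

Put $Y=\theta\cdot x/|\theta|$ and $\zeta=\theta\cdot\mu^*/|\theta|\in[-R,R]$. For $s$ of order $M$, Cramér's theorem gives

$$\mathbb P(Y>s)\sim F(s):=1-\tfrac12\Phi(s-\zeta)-\tfrac12\Phi(s+\zeta).$$

Choose $s$ with $nF(s)=L$. Then $s\sim M$ and $nF(s-1/M)=O(L)$. W.h.p., some observation has $Y>s$, and at most $L^2$ have $Y>s-1/M$. Each of the others has responsibility at most $2e^{-|\theta|/M}\le n^{-2}$ times the largest. Thus $\|p\|_\infty\ge1/(L^2+1)$, and Lemma 4.1(b) applies. ∎

## 5 ESCAPING ONE-CLUSTER REGIONS

For $\varphi=(\theta,\beta)$, define

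$$w_\varphi(x)=\sigma(\theta\cdot x-\beta),\qquad P(\varphi)=\mathbb Ew_\varphi,\qquad m(\varphi)=\mathbb E[w_\varphi x]/P(\varphi).$$

Hats denote the sample versions. The log-odds of an iterate correspond to

$$\theta=\theta(\mu_1)-\theta(\mu_2),\qquad\beta=\log\tfrac{1-\pi}{\pi}+\Lambda(\mu_1)-\Lambda(\mu_2). \tag{5.1}$$

Both algorithms see the data only through $\hat P(\pm\varphi)$ and $\hat m(\pm\varphi)$. For Gaussians, integration by parts gives

$$\mathbb E_\pm[wx]=\theta\,\mathbb E_\pm[w(1-w)]\pm\mu^*\,\mathbb E_\pm w. \tag{5.2}$$

Call a vector *flat* if its sup norm is $O(L/\sqrt D)$. Let $\ell$ be the Gaussian population loss, and let $\ell_1$ be the loss of $f_0$. The following lemmas are proved in Appendix B.

**Lemma 5.1 (Bernoulli versus Gaussian).** Let $\theta$ be flat, $\|\theta-\theta'\|_\infty=\tilde O(D^{-3/2})$ and $|\beta-\beta'|=\tilde O(1/D)$. Compare $(\theta,\beta)$ in the Bernoulli model with $(\theta',\beta')$ in the Gaussian model. For $s\in[1,2]$, the values of $\mathbb Ew^s$ agree up to a factor $1+\tilde O(D^{-1/2})$. The values of $m$ agree up to $\tilde O(1/D)$ in sup norm.

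By (2.2), this applies to the two versions of (5.1) whenever $\mu_1$ and $\mu_2$ are flat.

**Lemma 5.2 (sample versus population).** Fix $a\in(0,1)$. Let $\varphi$ be deterministic, with $\theta$ flat and $|\theta|^2\le2(1-a)L$. With probability at least $1-n^{-c}$, every $\varphi'$ with $|\varphi'-\varphi|\le1/D$ satisfies

$$|\log\hat P(\varphi')-\log P(\varphi)|+|\hat m(\varphi')-m(\varphi)|\le n^{-c}+CL|\varphi'-\varphi|.$$

**Lemma 5.3 (below the one-cluster loss).** Fix $\delta_0>0$. On $\mathcal K=\{\ell\le\ell_1-\delta_0\}$, the means are bounded and $\pi$ is bounded away from $0$ and $1$. There is $\alpha_0>0$ such that the following holds for each fixed $\delta>0$ and $\alpha\in(0,\alpha_0]$. At every point of $\mathcal K$ that is not $\delta$-accurate, one step of Gaussian population EM or GD lowers $\ell$ by at least a positive constant. None of these bounds depends on $D$.

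The difference $\ell-\ell_1$ is bounded below, and it depends continuously on $\pi$ and on the inner products of $\mu^*,\mu_1,\mu_2$. So a sequence that starts in $\mathcal K$ and follows either algorithm, up to $o(1)$ errors per step, becomes $\delta$-accurate in a bounded number of steps. This covers the Bernoulli population algorithms started with flat means. Indeed, by (5.2) and Lemma 5.1, their means stay flat for any bounded number of steps.

### 5.1 EM algorithm

**Theorem 5.1.** Fix $\gamma\in(0,2)$ and $\delta>0$. In either family, for admissible $b_0$ and $\epsilon=n^{-\gamma}$, EM started from (2.6) w.h.p. reaches a $\delta$-accurate iterate in $O(\sqrt L)$ steps.

Since $\mathbb Ex=0$, population EM preserves the form $\mu_1=(1-\pi)b$, $\mu_2=-\pi b$. Write $W_\pm=\mathbb E_\pm w$. By (5.2), the Gaussian update is $\pi'=\mathbb Ew$ and

$$b'=sb+\omega\mu^*,\qquad s=\frac{\mathbb E[w(1-w)]}{\pi'(1-\pi')}\in(0,1],\qquad\omega=\frac{W_+-W_-}{(W_++W_-)(1-\pi')}. \tag{5.3}$$

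Put $y=|b|$, $\zeta=b\cdot\mu^*/y$ and $Q=\sqrt{2\log(1/\pi)}$. The coefficient $\omega$ has the sign of $\zeta$.

**Lemma 5.4.** There are $c,C>0$ such that, if $\pi$ is small enough, $\zeta\ge R/(2B^2)$ and $1/B\le y\le Q+R+1$, then

$$\pi\max\{e^{cy},e^{y\zeta-C}\}\le\pi'\le\sqrt\pi,\qquad|b'|\ge\min\{y+c,\,Q/4\}.$$

*Proof.* In this proof, $o(1)$ refers to $\pi\to0$. We have $w=\sigma(z)$ with $z=yX-\beta$ and $X\sim\mathcal N(\pm\zeta,1)$. Here $\beta=(Q^2+y^2)/2+o(1)$, so

$$\mathbb E_\pm e^z=(1+o(1))\pi e^{\pm y\zeta},\qquad\beta/y\ge y-R-2.$$

The bound $w\le e^z$ gives $\pi'\le\sqrt\pi$. The bound $w\ge\frac12e^z\mathbf 1\{z\le0\}$ gives

$$W_+\ge\tfrac12\Phi(\beta/y-y-\zeta)\,\mathbb E_+e^z,$$

and hence $\pi'\ge\pi e^{y\zeta-C}$.

Suppose that $y\le Q/2$. Then $\mathbb E_\pm e^{2z}/\mathbb E_\pm e^z\le2\pi e^{y^2+yR}\le\pi^{1/3}$. Since $e^z-e^{2z}\le w\le e^z$,

$$\pi'=(1+o(1))\pi\cosh(y\zeta),\qquad s\ge1-O(\pi^{1/3}),\qquad\omega=\tanh(y\zeta)+o(1).$$

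As $y$ and $\zeta$ are bounded below, we get $\pi'\ge\pi e^{cy}$ and $|b'|\ge sy+\omega\zeta\ge y+c$.

Suppose that $y>Q/2$. Then $y$ is large, so $y\zeta-C\ge cy$. Under the $w$-weighted component law, $\xi=X-\beta/y$ has density equal to an even function times $e^{(y/2-\beta/y\pm\zeta)\xi}$. The coefficient in this exponent is negative, and $1-2w=-\tanh(y\xi/2)$. Hence $\mathbb E_\pm[w(1-2w)]\ge0$. This gives $s\ge1/2$ and $|b'|\ge y/2\ge Q/4$. ∎

*Proof of Theorem 5.1.* We first follow population EM from $(\pi,b)=(\epsilon,b_0)$. Let $t_1$ be the first time that $\pi$ exceeds a small constant $\bar\pi$.

After any population step, Jensen's inequality and (2.1) give $e^{Q|\mu_1|}\le\pi^{-1}e^{Q^2/2+QR}$. Thus $(1-\pi)y\le Q+R$, and $y\le Q+R+1$ before time $t_1$. By (5.3), the angle between $b$ and $\mu^*$ does not increase, which is the rotation noted in [8]. Initially $\zeta\ge R/B^2$ and $y\ge1/B$. In the Gaussian model, Lemma 5.4 therefore applies at every $t<t_1$.

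In the Bernoulli model, consider the first $L^{2/3}$ steps before $t_1$. By (5.3) and Lemma 5.1, $\|b\|_\infty$ grows by $O(D^{-1/2})$ per step, so $b$ stays flat. Each step differs from the Gaussian step by $\tilde O(D^{-1/2})$ in $(\log\pi,b)$. The hypotheses of Lemma 5.4 are thus preserved. Its conclusions hold with adjusted constants and with $Q/5$ in place of $Q/4$.

In both models $Q_t$ decreases, and induction gives $y_t\ge\min\{ct,Q_t/5\}$. Also $Q_{t+1}^2\le Q_t^2-2cy_t$. After $O(Q_0)$ steps, $Q_t$ therefore falls by a constant per step. Hence $t_1=O(\sqrt L)$.

Next we bound the overshoot. Since $s\le1$ and $0\le\omega\le1+O(\sqrt\pi)$, (5.3) gives $y_{t+1}^2/2\le y_t^2/2+y_t\zeta_t+O(1)$. By Lemma 5.4, $\log\pi_t-y_t^2/2$ then falls by at most $O(1)$ per step. For $t<t_1$, this fact and $y_t\le Q_t+R+1$ give

$$\frac{y_t^2}2\le\log\frac{\pi_t}{\epsilon}+O(\sqrt L),\qquad\frac{y_t^2}2\le\log\frac1{\pi_t}+O(\sqrt L).$$

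Adding the two inequalities,

$$y_t^2\le\gamma L+O(\sqrt L). \tag{5.4}$$

At time $t_1-1$, the Gaussian step has $\pi'\ge\max\{\bar\pi/2,(1+c)\pi\}$. For small $\bar\pi$, it follows that

$$\ell_1-\ell=\log(1-\pi)-\frac{\pi^2y^2}2-\mathbb E\log(1-w)\ge\pi'-\pi-\pi^2\Big(1+\frac{y^2}2\Big)\ge c'\bar\pi,$$

where the expectation is Gaussian. By Lemma 5.3, the population path becomes $\delta/2$-accurate after $O(1)$ further steps, with bounded means.

It remains to transfer this path to the sample. Let $\Delta_t$ be the distance between the sample and population iterates in the coordinates $(\log\frac\pi{1-\pi},\mu_1,\mu_2)$. W.h.p., $\Delta_0\le n^{-c}$. Near the population path, the map (5.1) is $O(\sqrt L)$-Lipschitz in these coordinates. By (5.4) and $\gamma<2$, Lemma 5.2 applies at all $O(\sqrt L)$ population values $\pm\varphi_t$. Thus w.h.p.,

$$\Delta_{t+1}\le2n^{-c}+L^2\Delta_t\qquad\text{whenever }\Delta_t\le D^{-2}.$$

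By induction, $\Delta_t\le n^{-c}L^{O(\sqrt L)}=n^{-c+o(1)}$ throughout. ∎

### 5.2 GD algorithm

**Theorem 5.2.** There is $\alpha_1=\alpha_1(R,B)>0$ with the following property. Fix $\alpha\in(0,\alpha_1]$ and $\delta>0$. In either family, for admissible $b_0$ and any positive $\epsilon=o(1)$, GD started from (2.6) w.h.p. reaches a $\delta$-accurate iterate within $C(R,B,\alpha,\delta)$ steps.

*Proof.* Consider Gaussian population GD from $(\epsilon,b_0,0)$. For $\pi\in[0,1/2]$ and bounded means, $\ell$ has bounded first and second derivatives. Indeed, each directional derivative of the integrand is dominated by the exponential of a constant multiple of the norm of a fixed-dimensional projection of $x$.

At $(0,b_0,0)$, we have $\ell=\ell_1$ and $\partial_\pi\ell=1-\cosh(b_0\cdot\mu^*)\le-2c_1$ for some $c_1>0$. So $\partial_\pi\ell\le-c_1$ on a feasible neighborhood $U$ of constant radius.

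For small $\alpha$, each step in $U$ raises $\pi$ by at least $\alpha c_1/2$, has length $O(\alpha)$, and lowers $\ell$ by at least $\alpha c_1^2/4$. The path therefore leaves $U$ after $\Theta(1/\alpha)$ steps. At that time $\ell\le\ell_1-\delta_0$, where $\delta_0>0$ does not depend on $\alpha$. By Lemma 5.3, it becomes $\delta/2$-accurate after a bounded number of further steps. These estimates tolerate $o(1)$ errors per step, so Lemma 5.1 extends them to Bernoulli population GD.

Along either population path, the means are flat and bounded, and $\pi^+/\pi$ is bounded. After the first step, $\pi$ is bounded away from $0$ and $1$. Lemma 5.2 controls the relative error of $\pi^+$, so it controls (2.5) uniformly in $\epsilon$. With $\Delta_t$ as before, w.h.p. $\Delta_0\le n^{-2/5}$ and $\Delta_{t+1}\le Cn^{-c}+L^2\Delta_t$. Over a bounded number of steps, $\Delta_t=o(1)$. ∎

### 5.3 EM vs GD

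Take $\epsilon=n^{-3}$ and $b_0=\mu^*$. By Theorems 4.1 and 5.2, w.h.p. EM is trapped forever, while GD reaches any fixed accuracy in a constant number of steps on the same sample. GD moves a mean at a speed proportional to its weight, so the weight recovers before the mean travels far. EM removes this factor, and its mean reaches the edge of the sample first.

This does not contradict the population statements of [8]. It shows that the ordering of the two algorithms in their Theorem 4.3 does not carry over to finite-sample trapping in the sense of Definition 2.1.

## 6 CONCLUSIONS

We showed that escape from a one-cluster region has a sharp sample cost for EM. In the regime (2.3), for both Gaussian and Bernoulli mixtures, the critical sample size for initial weight $\epsilon$ is $\epsilon^{-1/2+o(1)}$. GD has no corresponding cost.

The results are asymptotic, and we have not optimized the constant $K$. We leave open the behavior at $\gamma=2$ and the location of the threshold when $n$ is only polynomial in $D$.

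## A Proofs for Section 4

### A.1 Proof of Lemma 4.2

The tilted law $q_t=nr_tp^*$ is a mixture of two components from the same family. For Gaussians, their means are $g_t\pm\mu^*$, and $\mathbb E_\pm e^{g_t\cdot x}=e^{|g_t|^2/2\pm g_t\cdot\mu^*}$. So $q_t$ has mean $g_{t+1}$ and covariance $I+\kappa_tuu^\top$.

For Bernoullis, write $g=g_t$. The coordinatewise log normalizers and means are

$$\log(\cosh g_i\pm\mu_i^*\sinh g_i)=\frac{g_i^2}2\pm\mu_i^*g_i+\tilde O(D^{-2}),\qquad\frac{\tanh g_i\pm\mu_i^*}{1\pm\mu_i^*\tanh g_i}=g_i\pm\mu_i^*+\tilde O(D^{-3/2}).$$

Thus the Gaussian formulas for the log normalizer, mean and covariance hold up to $\tilde O(1/D)$. This proves the first assertion.

If $r_s(x)>D^{-10}$, then $g_s\cdot x>|g_s|^2/2+L-10\log D-1$. By the AM–GM inequality and $\log D=o(L)$,

$$g_s\cdot x/|g_s|>\sqrt{2(L-10\log D-1)}=M-o(\sqrt{\log D}).$$

For $t\le T$, the component means of $q_t$ have norm at most $M-\sqrt{1.98\log D}+R+1$. By (2.1) and a union bound over $s$,

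$$q_t(x\text{ is heavy})\le(T+1)D^{-0.99+o(1)}\le D^{-0.98}.$$

The left side equals $\mathbb E\sum_{j\in H}r_t(x_j)$, so Markov's inequality gives (i).

For (ii), let $G(x)=(1,x,xx^\top)$. The sum $\sum_{j\notin H}r_t(x_j)G(x_j)$ has mean $\mathbb E_{q_t}[G\,\mathbf 1_{\rm light}]$ and total variance at most $D^{-10}\mathbb E_{q_t}|G|^2=O(D^{-8})$. By Chebyshev's inequality, w.h.p. it is within $D^{-2}$ of its mean for all $t\le T$. For a unit vector $v$ and $k\le2$, splitting at $|v\cdot x|=C\sqrt L$ gives

$$\mathbb E_{q_t}\big[|v\cdot x|^k\mathbf 1_{\rm heavy}\big]\le O(L)D^{-0.98}+1/n.$$

Normalizing and centering now gives (ii).

For (iii), put $g=g_T$ and $s=\sqrt{2L-2\log L}$. Then $n(1-\Phi(s))\to\infty$. Hence w.h.p. some observation has $g\cdot(x_j-\mu^*)\ge s|g|$, where we use Cramér's theorem in the Bernoulli case. By (2.1), $\log\mathbb Ee^{g\cdot x}\le|g|^2/2+g\cdot\mu^*$. Therefore

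$$\log r_T(x_j)\ge-\tfrac12(M-|g|)^2-|g|(M-s)\ge-(0.99+o(1))\log D-2\log L,$$

which is at least $-0.995\log D$. ∎

### A.2 Proof of Lemma 4.3

Put $d=D^{0.05}$. Fix a set $J$ of at most $d$ indices and condition on those observations. For fixed $\nu$, (2.1) gives $\mathbb E\psi_\nu\le1/n$. Since $e^\psi\le1+2\psi$ on $[0,1]$,

$$\mathbb P\Big(\sum_{k\notin J}\psi_\nu(x_k)>5dL\Big)\le e^2n^{-5d}.$$

The ball of radius $D$ in the span has a $D^{-2}$-net with at most $(3D^3)^{d+2}\le n^d$ points. There are at most $n^{2d}$ sets $J$. So w.h.p. the sum is at most $5dL$ at every point of every net. By (4.1), moving $\nu$ by $D^{-2}$ changes each $\psi_\nu(x_k)$ by a factor at most two. The indices in $J$ contribute at most $d$. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5.1

We use Lindeberg's replacement method with relative errors. Let $F$ be $\sigma^s$ or $\sigma(1-\sigma)$. Then $F>0$ and $|F^{(k)}|\le CF$ for $k\le3$. In particular, $F(z+h)\le e^{C|h|}F(z)$.

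Fix a true component, and replace the Bernoulli summands $\theta_ix_i$ one at a time by the Gaussian summands $\theta_i'x_i'$. Both have scale $\tilde O(D^{-1/2})$, and their first two moments differ by $\tilde O(D^{-2})$. By Taylor's formula, each replacement multiplies $\mathbb E_\pm F$ by $1+\tilde O(D^{-3/2})$. All $D$ replacements, together with the change of $\beta$, contribute a factor $1+\tilde O(D^{-1/2})$.

In the Bernoulli model, expanding $w$ in $\theta_ix_i$ and using $x_i^2=1$ gives

$$\mathbb E_\pm[wx_i]=\theta_i\,\mathbb E_\pm[w(1-w)]\pm\mu_i^*\,\mathbb E_\pm w+\tilde O(1/D)\,\mathbb E_\pm w.$$

Compare this with (5.2), apply the first part to the two expectations on the right, and divide by $\mathbb Ew$. ∎

### B.2 Proof of Lemma 5.2

Let $\rho=w_\varphi/P(\varphi)$. The function $\log w_\varphi$ is $|\theta|$-Lipschitz. For such a function of a unit-covariance Gaussian, the Herbst argument [16, Section 5.1] gives

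$$\frac{d}{ds}\Big(\frac1s\log\mathbb E_\pm w^s\Big)\le\frac{|\theta|^2}2.$$

Using $\mathbb E_\pm w\le2\mathbb Ew$ and Lemma 5.1, we obtain in both models

$$\mathbb E\rho^{1+h}\le5e^{h(1+h)|\theta|^2/2}\qquad(0\le h\le1).$$

Taking $h=a$ gives $\mathbb E[\rho\,\mathbf 1\{\rho>n^{1-a^2/2}\}]\le5n^{-a^3/2}$. Taking $h=1$ gives $\mathbb E\rho^2\le5n^2$. For a unit vector $v$, splitting at $|v\cdot x|=C\sqrt L$ and using Cauchy–Schwarz then gives $\mathbb E[\rho(v\cdot x)^4]=O(L^2)$. Thus $G=(1,x,xx^\top)$ satisfies $\mathbb E[\rho|G|^2]=O(D^2L^2)$.

As in [14], truncate $\rho$ at $n^{1-a^2/2}$. Bounding the truncated part by its variance and the rest by Cauchy–Schwarz,

$$\mathbb E\Big|\frac1n\sum_j\rho(x_j)G(x_j)-\mathbb E[\rho G]\Big|\le CDL\big(n^{-a^2/4}+n^{-a^3/4}\big).$$

Markov's inequality proves the claim at $\varphi'=\varphi$. It also shows that the $w_\varphi$-weighted empirical second moment matrix of $(x,1)$ has norm $O(L)$.

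With probability at least $1-1/n$, all $|x_j|^2\le2D$. On the ball $|\varphi'-\varphi|\le1/D$, every weight then changes by a factor at most two, so the $O(L)$ bound persists. The derivatives of $\log\hat P$ and $\hat m$ are the weighted averages of $(1-w)(x,-1)$ and $(1-w)(x-\hat m)(x,-1)^\top$. Both have norm $O(L)$ on this ball. ∎

### B.3 Proof of Lemma 5.3

By (5.2), both algorithms keep the means in the span of $\mu^*,\mu_1,\mu_2$. Rotation invariance therefore lets us take $D=3$.

Take a sequence in $\mathcal K$. Pass to a subsequence along which $\pi$ converges and each mean converges or tends to infinity. The densities are uniformly bounded and converge pointwise. By Fatou's lemma, their limit has loss at most $\ell_1-\delta_0$. If a weight vanished, a mean diverged or the means merged, the limit would be dominated by a single $f_\mu$, whose loss is at least $\ell_1$. So $\mathcal K$ is a compact subset of $\{0<\pi<1,\ \mu_1\ne\mu_2\}$.

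Next consider a stationary point in $\mathcal K$, which is a fixed point of EM. Put $b=\mu_1-\mu_2$, $y=|b|$ and $X=b\cdot x/y$. We use the two-component case of the zero-counting argument in [7, Proposition 3.1]. By stationarity, the difference between the true and fitted densities of $X$ is orthogonal to

$$(1-w)\cdot\operatorname{span}\{1,\,X,\,e^{yX},\,Xe^{yX}\}.$$

This difference is a Gaussian density times a sum of at most four exponentials, so it has at most three sign changes. By Rolle's theorem, a nonzero combination of the first $k+1$ displayed functions has at most $k$ zeros, counted with multiplicity. Hence some combination changes sign exactly at any $k\le3$ prescribed points. Orthogonality then forces the difference to vanish.

The two laws of $X$ thus agree, so $\pi=1/2$ and $|b\cdot\mu^*|/y=y/2>0$. In (5.3), this gives $\omega\ne0$, and the fixed-point equation makes $b$ parallel to $\mu^*$. The stationary point is therefore the truth, up to labels.

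Both updates are continuous on $\mathcal K$. EM strictly lowers $\ell$ at every nonstationary point. So does GD for all sufficiently small $\alpha$, because $\ell$ is smooth on a compact neighborhood of $\mathcal K$. On the compact set of points of $\mathcal K$ that are not $\delta$-accurate, the decrease has a positive minimum. ∎
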